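\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{topsep=3pt,itemsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TPS}{\operatorname{TPS}}
\newcommand{\MMS}{\operatorname{MMS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Truthful-in-Expectation Mechanism with Constant\\
Maximin-Share and Ex-Ante Nash-Welfare Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
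\maketitle

\begin{abstract}
We consider strategic agents with additive valuations for indivisible goods.
Ma, Tao, and Wang (2026) gave a truthful-in-expectation (TIE) mechanism under
which each of $n$ agents gets $1/6$ of her maximin share (MMS) in every
outcome. Their mechanism never awards a good to an agent with probability
above $2/n$, even if nobody else wants it, so it can leave all agents a factor
$n/2$ below what they could obtain simultaneously. We ask whether this waste
is the price of the ex-post guarantee, and show that it is not. We give a
polynomial-time TIE mechanism that allocates all goods and keeps the $1/6$-MMS
guarantee, and whose expected utilities approximate the maximum Nash welfare,
Pareto optimality, and the core within an absolute constant, namely $1100$.
The mechanism is ex-ante proportional. Ex-ante envy-freeness is relaxed by a
factor $1.015$, which can be brought arbitrarily close to $1$ at the cost of a
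larger constant. We also show that marginals computed from rankings alone, as
in the earlier mechanism, lose a factor $n$ in Nash welfare in the worst case.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A procedure for dividing goods should treat the participants fairly, give them
no reason to lie, and put the goods where they are wanted. For indivisible
goods, a standard fairness benchmark is the \emph{maximin share} (MMS) of
Budish~\cite{budish}: the value an agent can secure by splitting the goods
into $n$ bundles and taking the worst. The \emph{truncated proportional share}
(TPS) of Babaioff, Ezra, and Feige~\cite{bef} is at least as large and is easy
to compute.

Even for two agents, a deterministic truthful mechanism that allocates all
goods cannot guarantee a constant fraction of the MMS~\cite{abcm}. Attention
has therefore moved to lotteries that are \emph{truthful-in-expectation} (TIE)
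and fair in each outcome. Bu and Tao~\cite{butao} obtained $1/n$ of the MMS,
Babaioff, Feige, and Manaker Morag~\cite{bfmm} obtained $\Theta(1/\log n)$,
and Ma, Tao, and Wang~\cite{mtw} reached the constant $1/6$.

The last result rests on the \emph{top-set competitive rule}. Each agent
nominates her $n-1$ favorite goods, and her probability of receiving a good
moves away from $1/n$, by at most $1/n$, according to who nominates it. Staying
this close to equal division makes the ex-post analysis possible, because no
agent can draw much probability away from a good that another agent depends on.
It is also expensive. Suppose that there are $n$ goods and agent $i$ values
only good $i$. There is no conflict at all, yet each agent receives her good
with probability at most $2/n$.

For divisible goods, truthfulness does not force such losses. The
\emph{partial allocation} mechanism of Cole, Gkatzelis, and Goel~\cite{cgg}
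gives every agent $1/e$ of her utility in the allocation of maximum Nash
welfare. But it does so by discarding part of the supply. With $n$ goods that
everyone values equally, any lottery with its marginals sometimes leaves an
agent empty-handed, and so does any mixture that gives these marginals positive
weight. This suggests the following question.
\begin{quote}
\emph{Is the $2/n$ cap of the top-set rule needed for a constant ex-post
guarantee, or can a TIE mechanism keep that guarantee and be efficient up to a
constant factor?}
\end{quote}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Mechanism & Ex-post fairness & Ex-ante fairness & Nash-welfare loss\\
\midrule
Partial allocation~\cite{cgg} & none & envy-free & $e$\\
Bu and Tao~\cite{butao} & $1/n$-MMS & envy-free & $n$\\
Babaioff et al.~\cite{bfmm} & $\Theta(1/\log n)$-TPS & proportional & $n$\\
Ma, Tao, and Wang~\cite{mtw} & $1/6$-TPS & envy-free & $n$\\
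\addlinespace
This work & $1/6$-TPS & proportional, $1.015$-envy-free & $\le\min\{n,1100\}$\\
\bottomrule
\end{tabular}
\caption{TIE mechanisms for $n$ additive agents. The last column is the
worst-case ratio between the maximum Nash welfare and that of the expected
utilities. The three entries equal to $n$ follow from proportionality and
Proposition~\ref{prop:ordinal}. Only the first mechanism discards goods.}
\label{tab:comparison}
\end{table}

\subsection{Our contribution}

We show that the cap can be removed without weakening the ex-post guarantee.
We measure efficiency by the approximate form of Kelly's \emph{proportional
fairness}~\cite{kelly,ekps}. A lottery with expected utilities $u_i$ is
\emph{$C$-PF} if, for every fractional allocation $z$, the ratios
$v_i(z_i)/u_i$ average to at most $C$.

\begin{theorem}[Main theorem]
\label{thm:main}
Let $0<\eps\le1/200$. For $m$ indivisible goods and $n$ agents with
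nonnegative additive valuations, there is a TIE mechanism that always
allocates all goods and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item In every outcome, every agent $i$ receives value at least
$\TPS_i/6\ge\MMS_i/6$.
\item Its lottery is $(5.5/\eps)$-PF.
\item It is ex-ante proportional, and ex ante no agent envies another by more
than $3\eps$ times her own proportional share.
\end{enumerate}
For rational $\eps$ and rational valuations, the lottery can be computed
explicitly in polynomial time.
\end{theorem}

With $\eps=1/200$, the mechanism approximates the maximum fractional Nash
welfare, Pareto optimality, and the core within a factor $1100$. For
normalized valuations it also approximates utilitarian welfare within
$O(\sqrt n)$ (Lemma~\ref{lem:pf}), the best order possible under
proportionality~\cite{ckkk}. To our knowledge, no earlier TIE mechanism with a
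constant MMS guarantee approximates any of these benchmarks within $o(n)$; see
Table~\ref{tab:comparison}.

The theorem has two costs. Exact envy-freeness becomes approximate, and the
constant is large, so the bound improves on the trivial factor $n$ only for
many agents. Much of the constant is spent on preserving the ratio $1/6$: with
ratio $1/10$ it drops to $135$ (Remark~\ref{rem:tradeoff}).

Three features of the result are unavoidable (Section~\ref{sec:necessity}).
The marginals must depend on cardinal values. The comparison with the
Nash-optimal allocation cannot hold agent by agent. And the Nash-welfare
guarantee cannot hold in every outcome.

\subsection{Technical overview}

\paragraph{Part 1: a market with guards.}
We add a zero-sum trade to a mixture of top-set rules. Two agents are drawn at
random, a \emph{pivot} and a \emph{sink}. The others are \emph{buyers} in a
partial allocation mechanism. Each of the pivot's $n$ favorite goods gets a
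\emph{guard}, an artificial bidder who wants only that good. A guard keeps the
price at one or more, so a buyer acquires at most one unit of guarded goods in
total. For each such unit she hands back $1/n$ of every good. She therefore
takes a guarded good only if it is worth more than her proportional share, and
such a good satisfies her ex post on its own. Unguarded goods can be acquired
in bulk, with nothing handed back. The sink takes the other side of all
trades. Neither the pivot nor the sink can influence her own trade, which
gives truthfulness. The guards at most double the money in the market, which
gives efficiency.

\paragraph{Part 2: what the trades preserve.}
The new marginals can be of constant size, and one report can affect them in
complicated ways. We do not track individual entries. We set aside the
purchases of unguarded goods and prove three aggregate inequalities about the
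rest (Lemma~\ref{lem:secured}). The key point is that a good is guarded with
probability close to the fraction of agents who nominate it. Hence the total
probability that its nominators hold is still controlled by its popularity.
Goods sold without a guard are paid for by the pivot, through a second top-set
rule with $n$ nominations.

\paragraph{Part 3: rounding with slack.}
We round by the reserve-and-compensate scheme of~\cite{mtw}. Most agents are
matched to one valuable good. The others share the remaining goods, after
giving up a prefix of the popularity order. The analysis in~\cite{mtw} is
tight at $1/6$ and leaves no room for trades. We make room by mixing in some
equal division and by choosing the prefix at random from a suitable
distribution (Lemma~\ref{lem:cost}).

\subsection{Related work}

\paragraph{Truthful mechanisms with ex-post fairness.}
The closest work is~\cite{mtw}. From it we take the top-set rule, the notions
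of deficient and dummy agents, and the rounding scheme of
Section~\ref{sec:implementation}. Fixing truthful marginals first and then
choosing a fair lottery for them is also the approach of~\cite{butao,bfmm}.
Bu and Tao~\cite{butao} study exact Pareto optimality together with envy-based
guarantees. Babaioff and Frosh~\cite{bf} show that TIE mechanisms cannot
guarantee more than $9/10$ of the MMS for $n\ge3$. The top-set rule belongs to
the scoring-rule family of Freeman, Witkowski, Vaughan, and
Pennock~\cite{fwvp}, whose members all obey the $2/n$ cap.

\paragraph{Truthful mechanisms with approximate efficiency.}
We use partial allocation~\cite{cgg} as a subroutine. Abebe, Cole, Gkatzelis,
and Hartline~\cite{acgh} adapt it to one-sided matching and approximate each
agent's Nash bargaining utility within $2^{O(\sqrt{\log n})}$. Two ideas in
Part~1 come from their work: agents left out of a random sample absorb what
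partial allocation leaves over, and purchases are valued net of a uniform
lottery. In their setting every agent gets exactly one good. Here, which goods
must be rationed in this way and which may be handed out in bulk depends on
private information. The pivot and the guards make this distinction.

\paragraph{Envy-freeness and efficiency.}
For ordinal one-to-one assignment, strategy-proofness and envy-freeness
conflict with very weak efficiency requirements~\cite{sp}, and Basteck and
Ehlers~\cite{be} derive a $2/n$ barrier in that model. Without incentive
constraints, the fractional allocation of maximum Nash welfare can be
implemented with ex-post proportionality up to one good~\cite{afsv}, and
ex-ante proportionality is compatible with ex-post $1/2$-TPS~\cite{bef}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects definitions and tools.
Section~\ref{sec:rule} presents the fractional rule (Parts~1 and~2), and
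Section~\ref{sec:implementation} turns it into a lottery.
Section~\ref{sec:proof} proves Theorem~\ref{thm:main}.
Section~\ref{sec:necessity} gives the impossibility results.

\section{Preliminaries}
\label{sec:prelim}

Let $N$ be the set of $n$ agents and $M$ the set of $m$ goods. Agent $i$ has a
nonnegative additive valuation $v_i$, and her \emph{proportional share} is
$\pi_i=v_i(M)/n$. Her \emph{order} lists the goods by decreasing value, with
ties broken by index. For $z\in\mathbb R^M$ we write $z(S)=\sum_{g\in S}z_g$
and $v_i(z)=\sum_gv_i(g)z_g$. We also write $a^+=\max\{a,0\}$.

A \emph{fractional allocation} is a nonnegative matrix $x$ with
$\sum_ix_{ig}=1$ for each good $g$. A lottery over partitions of $M$
\emph{implements} $x$ if it gives $g$ to $i$ with probability $x_{ig}$. Agent
$i$'s expected utility is then $v_i(x_i)$. A mechanism maps reported
valuations to a lottery. It is \emph{TIE} if reporting $v_i$ maximizes
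$v_i(x_i)$, whatever the others report.

\subsection{Fairness and efficiency}

The share $\MMS_i$ is the maximum, over partitions of $M$ into $n$ bundles, of
the least $v_i$-value of a bundle. The share $\TPS_i$ is the largest $t\ge0$
with $\sum_g\min\{v_i(g),t\}=nt$. It is computable in polynomial time and
satisfies $\MMS_i\le\TPS_i\le\pi_i$~\cite{bef}. A lottery implementing $x$ is
\emph{ex-ante proportional} if $v_i(x_i)\ge\pi_i$ for all $i$. The
\emph{ex-ante envy} of $i$ toward $j$ is $(v_i(x_j)-v_i(x_i))^+$.

\begin{definition}[Approximate proportional fairness]
A lottery with expected utilities $u_i$ is \emph{$C$-PF} if $u_i>0$ whenever
$v_i\ne0$, and every fractional allocation $z$ satisfies
\[
 \sum_{i:\,v_i\ne0}\frac{v_i(z_i)}{u_i}\le Cn .
\]
\end{definition}

Every ex-ante proportional lottery is $n$-PF. We record some standard
consequences of the definition.

\begin{lemma}\label{lem:pf}
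Consider a $C$-PF lottery at a profile of nonzero valuations.
\begin{enumerate}[label=(\alph*)]
\item Its Nash welfare $(\prod_iu_i)^{1/n}$ is at least $1/C$ times that of
any fractional allocation.
\item If a nonempty coalition $S$ divides a fraction $|S|/n$ of every good
among its members, some member $i$ gets value at most $Cu_i$. This is the
approximate core, and the case $S=N$ is approximate Pareto optimality.
\item If the lottery is ex-ante proportional and $v_i(M)=1$ for all $i$, then
$\sum_iv_i(z_i)\le\sqrt{Cn}\,\sum_iu_i$ for every fractional allocation $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the AM--GM inequality. For (b), scale the coalition's division by
$n/|S|$ and apply the definition. For (c), we have $v_i(z_i)\le1$ and
$\sum_iu_i\ge1$, so Cauchy--Schwarz gives
$(\sum_iv_i(z_i))^2\le(\sum_i\sqrt{v_i(z_i)})^2\le Cn\sum_iu_i
\le Cn(\sum_iu_i)^2$.
\end{proof}

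\subsection{Top-set rules}

Let $T_i^t$ consist of the first $t$ goods in agent $i$'s order. The
\emph{top-$t$ rule} $x^t$ is given by
\begin{equation}\label{eq:top}
 n\,x^t_{ig}=\ind[g\in T_i^t]+\frac1{n-1}\sum_{k\ne i}\ind[g\notin T_k^t].
\end{equation}
In words, each agent starts with $1/n$ of every good, keeps this share on her
top $t$ goods, and donates the rest to the others in equal parts. Thus $x^t$
is a fractional allocation. An agent's report affects her row only through the
first term, so the rule is truthful. Also
$v_i(x_i^t)-v_i(x_j^t)=(v_i(T_i^t)-v_i(T_j^t))/(n-1)\ge0$, so it is envy-free
and hence proportional. The rule of~\cite{mtw} is $x^{n-1}$.

\begin{theorem}[Ma, Tao, and Wang~\cite{mtw}]\label{thm:mtw}
For nonnegative additive valuations, there is a TIE, ex-ante envy-free
mechanism that allocates all goods and gives each agent $i$ at least
$\TPS_i/6$ in every outcome. Its lottery is computable in polynomial time.
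\end{theorem}

This mechanism is $n$-PF, so it proves Theorem~\ref{thm:main} when
$n\le1100$. If $m<n$, we add goods that are fixed to have value zero and
delete them from the final allocation; this changes no share or utility. In
Sections~\ref{sec:rule}--\ref{sec:proof} we therefore assume $m\ge n>1100$.

\subsection{Fisher markets and partial allocation}

Consider a set $B$ of bidders with nonzero nonnegative additive valuations
$\tilde v_j$, where goods are divisible and each bidder has one unit of money.
An \emph{equilibrium} consists of prices $p\ge0$ and bundles $w_j^*$ that use
at most one unit of each good. Every good that someone values has a positive
price, every good with a positive price is sold out, and each bidder spends
all her money and receives only goods that she values and that maximize her
value per unit of money. Writing $U_j=\tilde v_j(w_j^*)$, we have
\begin{equation}\label{eq:equilibrium}
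 \tilde v_j(g)\le U_j\,p_g\quad\text{for all }j,g,\qquad p(M)=|B| .
\end{equation}
An equilibrium exists and maximizes the product of the bidders'
utilities~\cite{eg}; call this maximum $\Pi(B)$. For rational data, a rational
equilibrium can be found in polynomial time~\cite{dpsv}. \emph{Partial
allocation} gives bidder $j$ the bundle
\[
 w_j=\theta_jw_j^*,\qquad
 \theta_j=\frac{\prod_{j'\ne j}U_{j'}}{\Pi(B\setminus\{j\})}.
\]

\begin{lemma}[Cole, Gkatzelis, and Goel~\cite{cgg}]\label{lem:pa}
For every bidder $j$:
\begin{enumerate}[label=(\alph*)]
\item $1/e\le\theta_j\le1$;
\item $\tilde v_j(w_{j'})\le\tilde v_j(w_j)$ for every bidder $j'$;
\item if $j$ is replaced by an arbitrary bidder, who then receives $w'$, we
have $\tilde v_j(w')\le\tilde v_j(w_j)$.
\end{enumerate}
\end{lemma}

Part (c) is truthfulness. It does not depend on how equilibria are selected.
Indeed, $\tilde v_j(w')\,\Pi(B\setminus\{j\})$ is the utility product of a
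feasible allocation for $B$, so it is at most
$\Pi(B)=\tilde v_j(w_j)\,\Pi(B\setminus\{j\})$.

\subsection{Rounding under two laminar families}

A family of sets is \emph{laminar} if every two members are nested or
disjoint. The following fact is a consequence of total unimodularity.

\begin{lemma}[{\cite{bckm}; see also~\cite[Section 2.2 and Appendix A]{mtw}}]
\label{lem:tu}
Let $\mathcal F_1,\mathcal F_2$ be laminar families on a finite set $E$, and
let $\xi\in[0,1]^E$. There is a random subset $X\subseteq E$ that contains
each element $f$ with probability $\xi_f$ and always satisfies
$\lfloor\xi(F)\rfloor\le|X\cap F|\le\lceil\xi(F)\rceil$ for all
$F\in\mathcal F_1\cup\mathcal F_2$. For rational $\xi$, its distribution can
be listed in polynomial time.
\end{lemma}

\section{The fractional rule, secured probabilities, and compensation}
\label{sec:rule}

We fix $0<\eps\le0.005$ and the constants
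\[
 \beta=0.935,\qquad \mu=1.95\ge1+\beta+3\eps .
\]
We abbreviate $T_i=T_i^{n-1}$ and say that $i$ \emph{nominates} the goods of
$T_i$.

\subsection{The guarded-market rule}

Fix two distinct agents, the \emph{pivot} $k$ and the \emph{sink} $s$. The
other $n-2$ agents are \emph{buyers}. The goods in $K=T_k^n$ are
\emph{guarded}, and the \emph{net valuation} of an agent $i$ is
\[
 v_i^K(g)=\bigl(v_i(g)-\pi_i\ind[g\in K]\bigr)^+ .
\]
Form a market with two kinds of bidders. Each buyer with $v_i^K\ne0$ bids with
her net valuation. For each $g\in K$, a \emph{guard} values $g$ at one and all
other goods at zero. Run partial allocation, using a deterministic equilibrium
algorithm that sees only this market.

Let $p$ be the prices, $w_i$ the bundle of buyer $i$, and $U_i$ her
equilibrium utility. For agents who do not bid, set $w_i=0$ and $U_i=0$.
Parts (b) and (c) of Lemma~\ref{lem:pa} extend trivially to buyers with zero
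net valuation. The guards' bundles are ignored. With $W=\sum_{i\in N}w_i$,
define the \emph{trades}
\begin{equation}\label{eq:trade}
 \tau_{ig}=
 \begin{cases}
  w_{ig}-w_i(K)/n & \text{if $i$ is a buyer},\\
  W(K)/n-W_g & \text{if } i=s,\\
  0 & \text{if } i=k.
 \end{cases}
\end{equation}
They sum to zero on every good. We write $\tau^{k,s}$ when the pair matters.

\begin{lemma}\label{lem:market}
For every pair $(k,s)$:
\begin{enumerate}[label=(\alph*)]
\item $p_g\ge1$ for $g\in K$, and $p(M)\le2n$;
\item $w_i(K)\le1$ for all $i$, $W_g\le1$ for all $g$, and $W(K)\le n$;
\item if $g\in K$ and $w_{ig}>0$, then $v_i(g)>\pi_i$;
\item $v_i(\tau_j)\le v_i^K(w_j)$ for every buyer $j$ and every valuation
$v_i$, with equality if $j$ reported $v_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
A guard spends one unit of money on a good of unit supply, and there are fewer
than $2n$ bidders. This gives (a). A buyer has one unit of money, so (a)
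implies $w_i(K)\le1$; the rest of (b) is the supply constraint. A buyer
receives only goods of positive net value, which gives (c). Finally,
$v_i(\tau_j)=\sum_gw_{jg}(v_i(g)-\pi_i\ind[g\in K])$. This is at most
$v_i^K(w_j)$, with equality when $w_j$ is supported on goods of positive
$v_i^K$-value.
\end{proof}

Until Section~\ref{sec:expost}, $\E$ denotes the average over the $n(n-1)$
pairs $(k,s)$. Put $\Delta=\E[\tau]$. The \emph{guarded-market rule} is
\begin{equation}\label{eq:x}
 x_{ig}=\underbrace{\beta x^{n-1}_{ig}+\eps x^{n}_{ig}}_{\text{top-set rules}}
 +\underbrace{\frac{1-\beta-\eps}{n}}_{\text{equal division}}
 +\underbrace{\eps\Delta_{ig}}_{\text{trades}} .
\end{equation}
By Lemma~\ref{lem:market}(b), a buyer's trade has entries in $[-1/n,1]$ and
the sink's has entries in $[-1,1]$. An agent is the sink with probability
$1/n$, so $\Delta_{ig}\ge-2/n$. Since $1-\beta-3\eps\ge0$, the matrix $x$ is a
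fractional allocation.

\subsection{Secured probabilities}

The ex-post guarantee will use only the \emph{secured probabilities}
\[
 y_{ig}=x_{ig}-\eps\,\E\bigl[w_{ig}\ind[g\notin K]\bigr]\le x_{ig},
\]
which leave out the purchases of unguarded goods. Explicitly,
\begin{equation}\label{eq:y}
\begin{split}
 n\,y_{ig}={}&\beta\,n x^{n-1}_{ig}+\eps\,n x^n_{ig}+(1-\beta-\eps)\\
 &+\eps\,\E\bigl[n\,w_{ig}\ind[g\in K]-w_i(K)\bigr]
 +\eps\,\E\bigl[W(K)/n-W_g\bigm|s=i\bigr].
\end{split}
\end{equation}
We call the last two expectations the \emph{buyer term} and the \emph{sink
term}.

Let $f_g$ be the number of agents who nominate $g$, and define
\[
 \phi_g=\frac{f_g}{n},\qquad
 \kappa_g=\frac{(f_g-1)^+}{n-1},\qquad
 r(F)=\sum_{g\in F}(1-\kappa_g).
\]
For an agent who nominates $g$, the number $\kappa_g$ is the fraction of the
other agents who do so too. Note that $\kappa_g\le\phi_g$ and
$\phi(M)=n-1$. Let $\phi'_g$ be the fraction of agents whose $n$th good is
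$g$. Then $\phi'(M)=1$ and $\Pr[g\in K]=\phi_g+\phi'_g$.

Call $g$ \emph{big} for $i$ if $v_i(g)>\pi_i$. An agent has fewer than $n$ big
goods, so she nominates all of them.

\begin{lemma}\label{lem:secured}
The matrix $y$ is nonnegative and has the following properties.
\begin{enumerate}[label=(Y\arabic*)]
\item\label{Y1} $n\,y_{ig}\ge1-3\eps-\beta f_g/(n-1)$ for all $i$ and $g$.
\item\label{Y2} $\sum_{i:\,g\in T_i}y_{ig}\le
\phi_g(1+\beta+3\eps-\beta\kappa_g)+\eps\phi'_g$ for all $g$.
\item\label{Y3} $y_i(T_i^n)\ge1$ for all $i$. If $F\subseteq T_i$ contains all
goods that are big for $i$, then
\[
 n\,y_i(F)\ge n-(1+\eps)(n-|F|)+\beta\,r(F).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The buyer term and the sink term are each at least $-1$. Hence
$n y_{ig}\ge\beta\,nx^{n-1}_{ig}+1-\beta-3\eps\ge0$. Together with
$nx^{n-1}_{ig}\ge1-f_g/(n-1)$, this gives \ref{Y1}.

If $g\in T_i$, then $nx^{n-1}_{ig}=2-\kappa_g$. Moreover $nx^n_{ig}\le2$, and
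the sink term is at most one. So
\[
 y_{ig}\le\frac{1+\beta+2\eps-\beta\kappa_g}{n}
 +\eps\,\E\bigl[w_{ig}\ind[g\in K]\bigr].
\]
Sum this over the $f_g$ nominators. Since $W_g\le1$, the expectations add up
to at most $\Pr[g\in K]=\phi_g+\phi'_g$. This gives \ref{Y2}.

For \ref{Y3}, let $F\subseteq T_i^n$ contain all goods that are big for $i$,
and sum \eqref{eq:y} over $F$. By Lemma~\ref{lem:market}(c), all guarded
purchases of $i$ lie in $F$. The buyer terms therefore add up to
$\E[(n-|F|)\,w_i(K)]\ge0$. For the sink terms, we use
$W(F)\le W(K)+|F\setminus K|$ and $W(K)\le n$ to get
\[
 \frac{|F|}{n}W(K)-W(F)\ge-(n-|F|)-|F\setminus K| .
\]
Given $s=i$, the pivot is uniform among the other agents, so \eqref{eq:top}
yields
\[
 n\,x_i^n(F)=|F|+\E\bigl[\,|F\setminus K|\bigm|s=i\bigr].
\]
The terms involving $|F\setminus K|$ cancel, and we obtain
\[
 n\,y_i(F)\ge\beta\,n x_i^{n-1}(F)+(1-\beta)|F|-\eps(n-|F|).
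\]
If $F=T_i^n$, then every $T_k$ misses a good of $F$, so
$nx_i^{n-1}(F)\ge(n-1)+1$. If $F\subseteq T_i$, then
$nx_i^{n-1}(F)=|F|+r(F)$. Substituting proves both claims.
\end{proof}

\subsection{High goods and deficient agents}

Following~\cite{mtw}, call a good \emph{high} for $i$ if it is worth at least
$\TPS_i/6$ to her, and \emph{low} otherwise. Let $H_i$ and $L_i$ be the two
sets. Agent $i$ is \emph{deficient} if $y_i(H_i)<1$. Let $D$ be the set of
deficient agents and $\lambda=|D|/n$. For $i\in D$, put
\[
 a_i=n-|H_i|,\qquad q_i=n\bigl(1-y_i(H_i)\bigr)>0 .
\]

\begin{lemma}\label{lem:deficient}
Every $i\in D$ satisfies $H_i\subseteq T_i$, $a_i\ge1$, and
\begin{equation}\label{eq:deficient}
 q_i+\beta\,r(H_i)\le(1+\eps)a_i,\qquad v_i(L_i)\ge a_i\TPS_i .
\end{equation}
\end{lemma}
\begin{proof}
The set $H_i$ is a prefix of $i$'s order, and it does not contain $T_i^n$
because $y_i(T_i^n)\ge1$. So $H_i\subseteq T_i$. Big goods are high since
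$\TPS_i\le\pi_i$, and \ref{Y3} with $F=H_i$ gives the first inequality. For
the second, the values capped at $\TPS_i$ add up to $n\TPS_i$, and the high
goods account for at most $|H_i|\TPS_i$ of this.
\end{proof}

Define the \emph{retained probabilities} $h_i\le y_i$ by scanning $H_i$ in
$i$'s order and keeping $y_{ig}$ until the total reaches one, truncating the
last entry if necessary. All other entries are zero. Thus $h_i(M)=1$ for
$i\notin D$ and $h_i(M)=1-q_i/n$ for $i\in D$. Write $h(S)=\sum_ih_i(S)$.

The \emph{popularity order} lists the goods by decreasing $f_g$, with ties
broken by index. Let $P$ consist of its first $n-1$ goods, and define
\[
 \rho=\phi(M\setminus P),\qquad
 \psi_g=\phi_g(\mu-\beta\kappa_g),\qquad
 \nu=\eps+(1-\lambda)(1+\eps-\beta\rho)^+\le1.01 .
\]

\begin{lemma}\label{lem:mass}
Every $S\subseteq M$ satisfies $h(S)\le\psi(S)+\nu$.
\end{lemma}
\begin{proof}
By \ref{Y2}, the entries $h_{jg}$ with $g\in S\cap T_j$ add up to at most
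$\psi(S)+\eps$. Now consider an agent $j$ who retains probability outside
$T_j$. She is not deficient, by Lemma~\ref{lem:deficient}, and the amount she
retains there is $1-y_j(T_j)$. Since $\phi(M)=|P|=|T_j|$ and $P$ consists of
the most popular goods,
\[
 \rho=\sum_{g\in P}(1-\phi_g)\le\sum_{g\in T_j}(1-\phi_g)\le r(T_j).
\]
So \ref{Y3} with $F=T_j$ bounds this amount by $(1+\eps-\beta\rho)^+/n$. There
are at most $(1-\lambda)n$ such agents.
\end{proof}

\subsection{Compensation and comparison sets}

A deficient agent who gets no high good will receive a fraction $1/\ell_i$ of
many low goods, where
\begin{equation}\label{eq:ell}
 \ell_i=\max\bigl\{2,\lceil q_i/\sigma\rceil\bigr\},\qquad
 \sigma=\begin{cases}0.5025&\text{if }\lambda\le1/1.005,\\
 0.5&\text{otherwise.}\end{cases}
\end{equation}
In both cases $\lambda\sigma\le1/2$. The two values of $\sigma$ are needed
because the trades can push $q_i$ slightly above $a_i$.

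A prefix $Q$ of the popularity order is \emph{eligible} if it contains every
good with $\mu\phi_g\ge1$. For a good $g$ outside an eligible prefix,
\ref{Y1} and $n>1100$ give
\begin{equation}\label{eq:floor}
 n\,y_{ig}\ge0.985-\frac{0.935}{1.95}\cdot\frac{n}{n-1}>0.505>\sigma .
\end{equation}

\begin{definition}[Comparison sets]
The \emph{cost} of a prefix $Q$ for $i\in D$ is
$|Q\setminus H_i|+h(M\setminus Q)$. Her \emph{comparison set} $Q_i$ is an
eligible prefix of least cost, and $c_i$ is that cost.
\end{definition}

\section{Implementation via total unimodularity}
\label{sec:implementation}

We now apply the rounding scheme of~\cite{mtw} to the secured probabilities.
Since the parameters differ, we give the details.

\subsection{Reservations}

\begin{lemma}\label{lem:reserve}
There is a random matching that reserves good $g$ for agent $i$ with
probability $h_{ig}$ and has the following properties. Call the unmatched
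agents \emph{dummy agents}, and let $R$ be the set of reserved goods. Only
deficient agents can be dummy agents, and $i\in D$ is one with probability
$q_i/n$. In every outcome,
\[
 |R\setminus Q|\le\lceil h(M\setminus Q)\rceil
 \ \text{ for every popularity prefix }Q,
 \qquad\sum_{i\text{ dummy}}\frac1{\ell_i}\le1 .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tu} to the elements $(i,g)$ with weights $h_{ig}$,
together with an element $(i,\bot)$ of weight $q_i/n$ for each $i\in D$. The
first family has one set per agent, consisting of all her elements. Each such
set has weight one. The second family has three kinds of sets:
\begin{itemize}
\item $N\times\{g\}$ for each good $g$, which has weight at most one;
\item $N\times(M\setminus Q)$ for each popularity prefix $Q$;
\item $D'\times\{\bot\}$ for each prefix $D'$ of $D$, sorted by increasing
$\ell_i$.
\end{itemize}
Both families are laminar. All claims but the last follow at once. For the
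last, the number of dummy agents in each prefix of $D$ exceeds its expectation
by at most one, and $1/\ell_i$ is nonincreasing along $D$ and at most $1/2$.
Summation by parts gives
\[
 \sum_{i\text{ dummy}}\frac1{\ell_i}
 \le\frac12+\sum_{i\in D}\frac{q_i}{n\ell_i}
 \le\frac12+\lambda\sigma\le1 .\qedhere
\]
\end{proof}

\subsection{Compensation of dummy agents}

Fix an outcome of the matching. For each dummy agent $i$, let
$C_i=L_i\setminus(Q_i\cup R)$.

\begin{lemma}\label{lem:compensate}
There are random disjoint bundles $A_i\subseteq C_i$, one for each dummy
agent, such that each $g\in C_i$ lies in $A_i$ with probability $1/\ell_i$,
and always
\begin{equation}\label{eq:value}
 v_i(A_i)\ge\frac{6a_i-\lceil c_i\rceil-\ell_i+1}{\ell_i}\cdot\frac{\TPS_i}6 .
\end{equation}
\end{lemma}
\begin{proof}
Give weight $1/\ell_i$ to each pair $(i,g)$ with $g\in C_i$. By
Lemma~\ref{lem:reserve}, each good carries weight at most one. Apply
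Lemma~\ref{lem:tu}, with one family formed by the goods and the other by the
prefixes of each $C_i$ in $i$'s order. The resulting bundles are disjoint, and
for each $t\le|C_i|$, agent $i$ gets at least $\lfloor t/\ell_i\rfloor$ of her
$t$ best goods in $C_i$. Her $j$th best good is thus worth at least the
$(j\ell_i)$th best good of $C_i$. Hence $\ell_i\,v_i(A_i)$ is at least the
value of $C_i$ without its $\ell_i-1$ best goods.

The set $C_i$ misses at most
$|Q_i\setminus H_i|+|R\setminus Q_i|\le\lceil c_i\rceil$ low goods. Each low
good is worth less than $\TPS_i/6$, and $v_i(L_i)\ge a_i\TPS_i$ by
\eqref{eq:deficient}. This proves \eqref{eq:value}.
\end{proof}

\subsection{The mechanism}

The mechanism computes $x$ and all quantities of Section~\ref{sec:rule} from
the reports. It draws the matching of Lemma~\ref{lem:reserve} and then the
bundles of Lemma~\ref{lem:compensate}. Let $b_{ig}$ be the probability that
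$i$ gets $g$ in these two steps. Finally, if $g$ is still unassigned, it goes
to agent $i$ with probability proportional to $x_{ig}-b_{ig}$.

\begin{proposition}\label{prop:marginals}
The last step is well defined, and the mechanism implements $x$.
\end{proposition}
\begin{proof}
For $g\in H_i$ we have $b_{ig}=h_{ig}\le y_{ig}$. For $g\in L_i$ we have
$b_{ig}=0$ unless $i\in D$ and $g\notin Q_i$, and then
$b_{ig}\le q_i/(n\ell_i)\le\sigma/n\le y_{ig}$ by \eqref{eq:floor}. So
$b\le y\le x$. Good $g$ reaches the last step with probability
$1-\sum_ib_{ig}=\sum_i(x_{ig}-b_{ig})$. That step therefore adds exactly
$x_{ig}-b_{ig}$ to agent $i$'s probability.
\end{proof}

\section{Proof of the main theorem}
\label{sec:proof}

\subsection{The ex-ante guarantees}

By Proposition~\ref{prop:marginals}, these depend only on \eqref{eq:x}. The
matrix $x-\eps\Delta$ is a convex combination of truthful, envy-free, and
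proportional rules. It remains to analyze $\Delta$.

\begin{proposition}\label{prop:tie}
The mechanism is TIE and ex-ante proportional, and
$v_i(x_j)\le v_i(x_i)+3\eps\pi_i$ for all $i,j$.
\end{proposition}
\begin{proof}
\emph{Truthfulness.} Fix $(k,s)$. The pivot's trade is zero, and the sink's
trade does not depend on her own report. A buyer $i$ cannot affect $K$ or the
other bids. If a misreport gives her the bundle $w_i'$ and the trade
$\tau_i'$, then Lemmas~\ref{lem:market}(d) and~\ref{lem:pa}(c) give
\[
 v_i(\tau_i')\le v_i^K(w_i')\le v_i^K(w_i)=v_i(\tau_i).
\]

\emph{Proportionality.} Let $i,j,k$ be distinct. The market of the pair
$(k,i)$ arises from that of $(k,j)$ by replacing buyer $i$ with buyer $j$. The
same two lemmas give
\begin{equation}\label{eq:swap}
 v_i\bigl(\tau_j^{k,i}\bigr)\le v_i\bigl(\tau_i^{k,j}\bigr).
\end{equation}
Since $\tau_i^{k,i}=-\sum_{j\ne i,k}\tau_j^{k,i}$, summing \eqref{eq:swap}
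over $j$ shows that $\sum_{s\ne k}v_i(\tau_i^{k,s})\ge0$ for every pivot
$k\ne i$. Hence $v_i(\Delta_i)\ge0$.

\emph{Envy.} We show that $v_i(\Delta_j)-v_i(\Delta_i)\le3\pi_i$ for
$j\ne i$. A trade has entries in $[-1,1]$, and each agent is the sink with
probability $1/n$. So the trades that $i$ and $j$ make as sinks contribute at
most $2\pi_i$ to the difference. Now consider the pairs in which $j$ is a
buyer.
\begin{itemize}
\item If $i$ is also a buyer, then $v_i(\tau_j)\le v_i(\tau_i)$ in the same
pair, by Lemmas~\ref{lem:market}(d) and~\ref{lem:pa}(b).
\item If $i$ is the sink, then \eqref{eq:swap} bounds $v_i(\tau_j)$ by $i$'s
own gain in the pair with the same pivot and sink $j$.
\item The pairs in which $i$ is the pivot have probability at most $1/n$, and
contribute at most $\pi_i$.
\end{itemize}
No trade of $i$ has been used twice, and her remaining trades as a buyer have
nonnegative value.
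\end{proof}

\begin{proposition}\label{prop:pf}
Let $\gamma=(n-2)/n$. The mechanism is $C$-PF with
$C=2e/(\gamma^2\eps)\le5.5/\eps$.
\end{proposition}
\begin{proof}
Fix an agent $i$ with $v_i\ne0$, so that $\pi_i>0$. She is a buyer with
probability $\gamma$, and then $v_i(\tau_i)\ge U_i/e$ by
Lemmas~\ref{lem:market}(d) and~\ref{lem:pa}(a). Her expected loss as a sink is
at most $\pi_i$. Hence
\begin{equation}\label{eq:utility}
 u_i\ge(1-\eps)\pi_i+\frac{\gamma\eps}{e}\,\E[U_i\mid i\text{ is a buyer}]
 \ge\frac{\gamma\eps}{e}\,\E[U_i+\pi_i\mid i\text{ is a buyer}] .
\end{equation}
Whenever she is a buyer, \eqref{eq:equilibrium} and
Lemma~\ref{lem:market}(a) show that every good $g$ satisfies
\[
 v_i(g)\le v_i^K(g)+\pi_i\ind[g\in K]\le(U_i+\pi_i)\,p_g .
\]
Let $z$ be a fractional allocation. Then $v_i(z_i)/(U_i+\pi_i)\le p\cdot z_i$.
By \eqref{eq:utility} and the convexity of $t\mapsto1/t$,
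\[
 \frac{v_i(z_i)}{u_i}
 \le\frac{e}{\gamma\eps}\,\E[p\cdot z_i\mid i\text{ is a buyer}]
 \le\frac{e}{\gamma^2\eps}\,\E[p\cdot z_i].
\]
Now sum over $i$ and use $\sum_ip\cdot z_i\le p(M)\le2n$. Finally,
$2e/\gamma^2<5.5$ for $n>1100$.
\end{proof}

\subsection{The ex-post guarantee}
\label{sec:expost}

An agent matched in Lemma~\ref{lem:reserve} holds a high good. By
\eqref{eq:value}, a dummy agent receives at least $\TPS_i/6$ provided that
$\lceil c_i\rceil+2\ell_i-1\le6a_i$. Since $a_i$ and $\ell_i$ are integers, it
suffices to prove
\begin{equation}\label{eq:goal}
 c_i+2\ell_i-1\le6a_i\qquad\text{for all }i\in D .
\end{equation}
We first bound the cost by averaging over prefixes.

\begin{lemma}\label{lem:cost}
Every $i\in D$ satisfies $c_i\le\mu(a_i-1)+2.65\,r(H_i)+\nu$.
\end{lemma}
\begin{proof}
For each good $g$, define
\[
 G_g=\begin{cases}\min\{1,\;1.7-2.65\,\kappa_g\}&\text{if }\mu\phi_g<1,\\
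 0&\text{otherwise.}\end{cases}
\]
In the first case $\kappa_g<1/\mu$, so $G_g>0$. The value $G_g$ is a
nonincreasing function of $f_g$. Draw $\omega$ uniformly from $(0,1)$ and let
$Q=\{g:G_g<\omega\}$. Then $Q$ is an eligible prefix and
$\Pr[g\notin Q]=G_g$.

We claim that every good satisfies, with subscripts omitted,
\begin{equation}\label{eq:pointwise}
 G(1-\psi)\ge1-\mu\phi .
\end{equation}
This is clear if $G=0$ or $G=1$. Otherwise $G=1.7-2.65\kappa$, and
\eqref{eq:pointwise} is equivalent to $G\beta\phi\kappa\ge(1-G)(1-\mu\phi)$.
We have $\phi\ge\kappa$. We also have $\beta\kappa^2\ge0.7\kappa-0.132$,
because $0.7^2<4\cdot0.935\cdot0.132$. Therefore
\begin{align*}
 G\beta\phi\kappa-(1-G)(1-\mu\phi)
 &\ge(1.7-2.65\kappa)(0.7\kappa-0.132)-(2.65\kappa-0.7)(1-1.95\kappa)\\
 &=3.3125\,\kappa^2-2.4752\,\kappa+0.4756 .
\end{align*}
This quadratic is positive, since
$2.4752^2<6.13<6.30<4\cdot3.3125\cdot0.4756$. The claim follows.

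Next, every good satisfies
\begin{equation}\label{eq:inside}
 G\psi+\mu(1-\phi)\le2.65\,(1-\kappa).
\end{equation}
If $G=0$, this holds because $\phi\ge\kappa$. Otherwise, by
\eqref{eq:pointwise}, the left side is at most
$G+\mu-1\le2.65-2.65\kappa$.

By Lemma~\ref{lem:mass} and \eqref{eq:pointwise}, the expected cost of $Q$ is
at most
\[
 \sum_{g\notin H_i}(1-G_g+G_g\psi_g)+\sum_{g\in H_i}G_g\psi_g+\nu
 \le\mu\,\phi(M\setminus H_i)+\sum_{g\in H_i}G_g\psi_g+\nu .
\]
Since $\phi(M)=n-1$, we have
$\phi(M\setminus H_i)=a_i-1+\sum_{g\in H_i}(1-\phi_g)$. Substituting this and
applying \eqref{eq:inside} to each $g\in H_i$ proves the lemma.
\end{proof}

For agents with $n-1$ high goods we need a sharper bound.

\begin{lemma}\label{lem:one}
If $i\in D$ and $a_i=1$, then $c_i\le3$.
\end{lemma}
\begin{proof}
By \eqref{eq:deficient}, $r(H_i)\le1.005/0.935<1.075$. If $\rho\ge0.92$, then
$\nu\le1.01-0.935\cdot0.92<0.15$, and Lemma~\ref{lem:cost} gives
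$c_i\le2.65\cdot1.075+0.15<3$.

Suppose that $\rho<0.92$. The sets $P$ and $H_i$ both have $n-1$ goods, so
\[
 |P\setminus H_i|=|H_i\setminus P|
 =\sum_{g\in H_i\setminus P}(1-\phi_g)+\phi(H_i\setminus P)
 \le r(H_i)+\rho<2 .
\]
Thus $|P\setminus H_i|\le1$. Consider the eligible prefix
$Q=P\cup\{g:\mu\phi_g\ge1\}$. We have $|Q\setminus P|\le\mu\phi(Q\setminus P)$,
and $h(M\setminus Q)\le\mu\phi(M\setminus Q)+\nu$ by Lemma~\ref{lem:mass}.
Hence
\[
 c_i\le1+\mu\rho+\nu\le2.01+(\mu-\beta)\rho=2.01+1.015\,\rho<3 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:expost}
In every outcome, every agent $i$ receives value at least $\TPS_i/6$.
\end{proposition}
\begin{proof}
We verify \eqref{eq:goal}, omitting the subscript $i$. By
Lemma~\ref{lem:cost} and \eqref{eq:deficient},
\begin{equation}\label{eq:costq}
 c\le1.95(a-1)+\frac{2.65}{0.935}\,(1.005a-q)+\nu ,
\end{equation}
where $0<q\le1.005a$, $\nu\le1.01$, and $2.65/0.935<2.835$.

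\emph{Case 1: $\ell=2$.} If $a=1$, then \eqref{eq:goal} is
Lemma~\ref{lem:one}. If $a\ge2$, then
\[
 c+3\le1.95(a-1)+2.85a+4.01=4.8a+2.06\le6a .
\]

\emph{Case 2: $\ell\ge3$ and $a\ge2$.} Here $\ell-1<q/\sigma\le2q$, so
$2\ell-1<4q+1$. Replacing $2.65/0.935$ by $4$ in \eqref{eq:costq}, we get
\[
 c+2\ell-1\le1.95(a-1)+4(1.005a-q)+1.01+4q+1=5.97a+0.06\le6a .
\]

\emph{Case 3: $\ell\ge3$ and $a=1$.} Here $2\sigma<q\le1.005$. This forces
$\sigma=0.5$, $q>1$, and $\ell=3$. By \eqref{eq:ell} we then have
$\lambda>1/1.005$, so $\nu\le0.005+1.005(1-\lambda)\le0.01$. Now
\eqref{eq:costq} gives $c\le4\cdot0.005+0.01<1$, and $c+5\le6$.
\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cases $n\le1100$ and $m<n$ were treated after Theorem~\ref{thm:mtw}.
Otherwise, truthfulness and properties (i)--(iii) follow from
Propositions~\ref{prop:marginals}, \ref{prop:tie}, \ref{prop:pf},
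and~\ref{prop:expost}.

Computing $x$ and $y$ requires $O(n^3)$ equilibria of linear Fisher markets
and polynomially many rational operations on numbers of polynomial length.
Lemma~\ref{lem:tu} lists the matchings, and then the compensation bundles for
each matching, in polynomial time. As in~\cite{mtw}, the last step can use a
single uniform number in $[0,1]$ for all unassigned goods, which splits each
outcome into at most $mn$ outcomes. So the whole lottery can be listed in
polynomial time.
\end{proof}

\begin{remark}[A smaller constant]\label{rem:tradeoff}
The same construction gives a TIE, ex-ante proportional mechanism that is
$1/10$-TPS ex post and $135$-PF. Use Theorem~\ref{thm:mtw} for $n\le135$.
Otherwise take $\beta=3/4$, $\eps=1/24$, $\mu=2$, and $\sigma=1/2$, and call a
good high if it is worth at least $\TPS_i/10$. Outside the prefix
$Q=\{g:\phi_g\ge1/2\}$ we have $f_g\le(n-1)/2$, so \ref{Y1} gives
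$ny_{ig}\ge\sigma$. Each $g\in H_i\setminus Q$ has
$\psi_g\le2\phi_g\le2(1-\kappa_g)$, so the cost of $Q$ is at most
\[
 2\phi(M\setminus H_i)+2r(H_i)+\nu
 \le2(a_i-1)+4r(H_i)+\tfrac{13}{12}
 \le\tfrac{68}{9}a_i-\tfrac{16}{3}q_i-\tfrac{11}{12}.
\]
Since $2\ell_i-1\le4q_i+3$, we get
$c_i+2\ell_i-1\le\frac{68}9a_i+\frac{25}{12}\le10a_i$, the analogue of
\eqref{eq:goal}. Finally, $2e/(\gamma^2\eps)<135$ for $n>135$.
\end{remark}

\section{Necessity of the form of the guarantee}
\label{sec:necessity}

\subsection{Necessity of cardinal marginals}

The TIE mechanisms for general $n$ in~\cite{butao,bfmm,mtw} that appear in
Table~\ref{tab:comparison} use at most the agents' orders to compute their
marginals. No such mechanism can beat equal division in the worst case,
whatever its incentives and however it implements the marginals. Related
bounds for ordinal rules appear in~\cite{acgh,hs}.

\begin{proposition}\label{prop:ordinal}
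Let $n\ge2$ and $C<n$. For sufficiently many goods, every fractional rule that
depends only on the agents' orders has, at some profile, Nash welfare less
than $1/C$ times the maximum.
\end{proposition}
\begin{proof}
Let $L$ be a large integer and $m\ge L^n$. For $1\le t\le n$, an agent of
\emph{type} $t$ values each of the first $L^t$ goods at $L^{-t}$ and the
others at zero. All types have the same order, so the rule returns the same
$x$ at all profiles of these types. Let $\xi_{it}$ be the value of $x_i$ to
type $t$. Then $\sum_i\xi_{it}=1$ for each $t$. By averaging, some bijection
$i\mapsto t(i)$ has $\sum_i\xi_{i,t(i)}\le1$, and at that profile the Nash
welfare is at most $1/n$. Giving type $t$ the goods $L^{t-1}+1,\dots,L^t$
yields Nash welfare at least $1-1/L$, which exceeds $C/n$ for large $L$.
\end{proof}

Ties play no role here: a tiny common perturbation makes the order strict.

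\subsection{Necessity of averaging over agents}

Partial allocation gives each individual agent a constant fraction of her
utility in the Nash-optimal fractional allocation. This is incompatible with
any ex-post MMS guarantee, even without incentives.

\begin{proposition}
Let $m=n\ge2$, and suppose that a mechanism guarantees a positive fraction of
the MMS in every outcome. At some profile, it gives an agent only $1/(n-1)$ of
her Nash-optimal fractional utility. Moreover, it is not $C$-PF for any
$C<2-2/n$.
\end{proposition}
\begin{proof}
Agent $1$ values every good at one. The others value good $1$ at one and each
remaining good at $\delta$, where $0<\delta<1/n^2$. All maximin shares are
positive, so everyone receives exactly one good. Thus $u_1=1$ and
$\sum_{j\ge2}u_j\le1+n\delta$. Let $z$ give goods $2,\dots,n$ to agent $1$ and
split good $1$ equally among the others. With price $n-1$ for good $1$ and
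$1/(n-1)$ for each other good, $z$ is an equilibrium and hence Nash-optimal.
It gives agent $1$ utility $n-1$. By convexity,
$\sum_iv_i(z_i)/u_i\ge(n-1)+(n-1)/(1+n\delta)$. Let $\delta\to0$.
\end{proof}

\subsection{Necessity of measuring efficiency ex ante}

\begin{proposition}
Let $C\ge1$. For two agents and two goods, no TIE mechanism guarantees in
every outcome $1/C$ of the Nash welfare of the best integral allocation.
\end{proposition}
\begin{proof}
Let $L>C^2$, $v_1=(L,1)$, and $v_2=(L^2,1)$. The two allocations with positive
Nash welfare have utility products $L$ and $L^2$. So agent $1$ must always
receive just the second good. If she reports $(L^3,1)$, she must always
receive the first good, which she strictly prefers.
\end{proof}

\section{Discussion}

The ex-post guarantee of the top-set rule does not require small individual
probabilities. It is enough that part of the marginals satisfies the three
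inequalities of Lemma~\ref{lem:secured}, and these leave room for a truthful
market. For additive valuations, truthfulness-in-expectation, a constant
fraction of the MMS ex post, and a constant fraction of the maximum Nash
welfare ex ante are therefore compatible.

We leave two questions open. The first is whether the envy in
Theorem~\ref{thm:main} can be removed altogether. Our efficiency bound grows
like $1/\eps$ as the envy $3\eps\pi_i$ shrinks. The $2/n$ barrier
of~\cite{be} concerns ordinal mechanisms, and we do not know whether a similar
barrier holds for cardinal ones. The second is the best constant: for TIE
mechanisms with a constant MMS guarantee, our results place the optimal PF
factor between $2$ and $135$.

\end{document}
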